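\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,parskip}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\id}{\operatorname{id}}

\title{Irreversible Trade Networks and the Rise and Fall of Dominant Currencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Can dominant currencies replace one another forever while trade and liquidity stay fixed? We study the currency choice game of Kikuchi and Pham (2025) on a strongly connected trade network. Each country's representative user may be an aggregate of heterogeneous users, who adjust gradually toward their best responses. Every path converges if the network is reversible, that is, a gravity network with symmetric frictions, or if its spectral radius is at most the risk parameter. On every other network, however slight its asymmetry, there is a population of users with three currencies for which almost every path swings forever between two of them. We compute the supremum of the possible swings exactly. When network effects outweigh risk in every country, it is the whole of world trade. On the same networks, suitable populations with additional minor currencies make the shares of the major currencies follow, approximately and on a slow time scale, any continuous law of motion that points into the simplex.

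\vspace{1ex}
\noindent\textbf{Keywords:} dominant currency; trade network; endogenous cycles; gravity; Sonnenschein--Mantel--Debreu theorem

\vspace{1ex}
\noindent\textbf{JEL Classification:} C62; C72; D85; E42; F33.
\end{abstract}

\section{Introduction}

The guilder gave way to sterling, and sterling to the dollar. Such transitions are usually attributed to a change in fundamentals, such as a war or the rise of a new trading power. Network externalities are then cast as a source of inertia: they keep the incumbent in place for a while and entrench its successor afterwards. On this view, a world with constant fundamentals would eventually settle on a monetary order.

Is this view correct? Kikuchi and Pham (2025) ask when global currencies rise and fall, and they provide a model in which the answer can depend on the shape of the trade network. Users divide their payments among currencies. They diversify against exchange rate risk, and they gain from liquidity and from matching their trade partners. Kikuchi and Pham assume that the risk parameter $\beta$ is large, and in particular that it exceeds the spectral radius $r(w)$ of the network $w$. The users then have a unique equilibrium, which moves only when the network or liquidity moves.

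We drop this assumption and determine exactly which networks can generate rise and fall by themselves. We hold trade and liquidity fixed, and let users adjust gradually toward their best responses. We also allow the representative user of a country to stand for several users with different preferences, keeping the country's total volume and total risk tolerance unchanged.

The deciding property is reversibility. A network is reversible if the product of the weights around each cycle of countries is the same in both directions. Our main result, Proposition \ref{prop:main}, is a dichotomy for strongly connected networks. If $w$ is reversible or $r(w)\le\beta$, every path converges, whatever the preferences and the number of currencies. In every other case there is a population with three currencies for which almost every path swings forever. The swing can be made arbitrarily close to an upper bound that holds for all populations, and we give this bound explicitly. When network effects outweigh risk in every country, two currencies take turns settling nearly all of world trade. An arbitrarily small departure from reversibility is enough for this.

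Cycles are only one possibility. On the same networks, Proposition \ref{prop:any} realizes any continuous, inward-pointing law of motion for the shares of the major currencies. The realization is approximate and slow, and it uses additional currencies whose total share is negligible. We also show that the degree of asymmetry limits the speed of change (Proposition \ref{prop:speed}). Finally, when $r(w)>\beta$, the irreversible networks are exactly those on which more liquidity can reduce the usage of a currency in every country at a regular stable equilibrium (Proposition \ref{prop:issuer}).

Our paper complements models in which history or expectations select among several monetary orders (Krugman, 1980; Matsuyama et al., 1993; Gopinath and Stein, 2021; Abadi et al., 2026). In Farhi and Maggiori (2018), the instability of the system comes from the limited commitment of issuers. In Bordo and Bastidon (2026), dominance changes in response to shocks. Our paths involve neither shocks nor any change in the behavior of issuers.

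The game belongs to the family of network games of Ballester et al.\ (2006), Belhaj and Dero\"ian (2014) and Parise and Ozdaglar (2019). The convergent side of our dichotomy rests on familiar spectral and potential arguments (see also Cohen and Grossberg, 1983; Monderer and Shapley, 1996). The closest work on the other side concerns coordination with indivisible choices. Anshelevich and Sekar (2014) show that a condition equivalent to reversibility yields a potential, and they give a directed triangle with three strategies and no pure equilibrium. Apt et al.\ (2022) give further examples on directed graphs. Our contribution is the converse on \emph{every} irreversible network with $r(w)>\beta$, with the weights and volumes given, together with the exact size of the resulting swings. Gopalakrishnan et al.\ (2014) prove a converse of a similar spirit for cost-sharing rules.

Proposition \ref{prop:any} follows the tradition of Sonnenschein (1973), Mantel (1974) and Debreu (1974). Smale (1976), Funahashi and Nakamura (1993) and Andrade et al.\ (2021) obtain arbitrary dynamics in ecological models, neural networks and matrix games. They choose the interactions to fit the target. Here the links between countries are given in advance, there may be only three countries, and every link rewards using the same currency. Lee and Lucas (2014) find oscillations in a model of social choice among three options. The idea that nonreciprocal interactions can drive a system along a continuum of rest points is familiar in physics (Fruchart et al., 2021).

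Section \ref{sec:model} presents the model, and Section \ref{sec:eqm} defines the adjustment process and the relevant properties of the network. Section \ref{sec:results} states the results. Section \ref{sec:mech} explains the mechanism behind them. All proofs are in the Appendix.

\section{A $T$-currency problem with heterogeneous users}\label{sec:model}

There are $n\ge2$ countries. Country $i$ has $m_i>0$ units of imports to settle. The weight $w_{ij}\ge0$ measures its dependence on country $j$, and $w_{ii}=0$. Throughout, the network $w$ is strongly connected and the risk parameter $\beta$ is positive. Inequalities between vectors are coordinatewise, and $|\cdot|$ is the Euclidean norm.

There are $T$ currencies. Let $\Delta\subset\R^T$ be the unit simplex, with vertices $e_1,\dots,e_T$ and center $c$. Let $A$ be its affine hull, and let $H$ be the space of vectors whose coordinates sum to zero.

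User $h$ in country $i$ has a volume $m_i^h>0$, a risk parameter $\beta_i^h>0$, and a vector $f_i^h\in\R^T$ of liquidity benefits. These benefits reflect the user's preferences and the commitments of the issuers, which we take as given. Only their differences matter, so they can be taken to be positive. The user chooses $x_i^h\in m_i^h\Delta$ to minimize the mean--variance cost of Kikuchi and Pham (2025),
\begin{equation}\label{cost}
\frac{\beta_i^h}{2}|x_i^h|^2-x_i^h\cdot(y_i+f_i^h),
\qquad\text{where}\quad y_i=\sum_jw_{ij}x_j,\quad x_j=\sum_hx_j^h .
\end{equation}
Thus $x_{it}$ is the total usage of currency $t$ in country $i$.

\begin{definition}
An economy on $(w,m,\beta)$ consists of a number of currencies $T$ and finitely many users in each country, such that
\begin{equation}\label{agg}
\sum_hm_i^h=m_i\quad\text{and}\quad\sum_h\frac1{\beta_i^h}=\frac1\beta\qquad\text{for all }i.
\end{equation}
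\end{definition}

Condition \eqref{agg} is the usual aggregation of risk tolerances (Wilson, 1968). As long as all its users hold every currency, country $i$ behaves exactly like a single user with volume $m_i$, risk parameter $\beta$ and liquidity benefits $\sum_h(\beta/\beta_i^h)f_i^h$. An economy is therefore a population that could stand behind the representative users of Kikuchi and Pham. Its composition matters only once some users drop some currencies.

\section{The equilibrium and the adjustment process}\label{sec:eqm}

\subsection{The users}

Let $\Pi_X$ denote the Euclidean projection onto a closed convex set $X$. Adding up the minimizers of \eqref{cost} gives the response of country $i$,
\[
B_i(y_i)=\sum_h\Pi_{m_i^h\Delta}\Big(\frac{y_i+f_i^h}{\beta_i^h}\Big).
\]
Time $s\ge0$ is continuous. Contracts expire at rate one, and each user allocates new contracts according to its current best response. Hence
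\begin{equation}\label{dyn}
\dot x_i=B_i\Big(\sum_jw_{ij}x_j\Big)-x_i .
\end{equation}
A \emph{path} is a solution of \eqref{dyn} in $\prod_im_i\Delta$. The vector field is Lipschitz, so each initial state determines one path. The rest points are the country totals of the Nash equilibria, and we call them \emph{equilibria}. One exists by Brouwer's theorem. The \emph{swing} of country $i$ along a path is
\[
\max_t\Big(\limsup_{s\to\infty}x_{it}(s)-\liminf_{s\to\infty}x_{it}(s)\Big).
\]

\subsection{The network}

\begin{definition}
The network is reversible if there is a positive vector $d$ such that $d_i^2w_{ij}=d_j^2w_{ji}$ for all $i,j$. Otherwise it is irreversible.
\end{definition}

Equivalently, $w_{ij}$ is the product of an importer effect, an exporter effect and a symmetric bilateral term. This is the gravity equation with symmetric frictions (Anderson and van Wincoop, 2003). It is compatible with aggregate trade deficits. It is also unaffected by whether the weights are measured as flows or as shares.

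By Kolmogorov's criterion (Kelly, 1979), reversibility means that the product of the weights around every cycle is the same in both directions. A single triangle with $w_{ij}w_{jk}w_{ki}\ne w_{ik}w_{kj}w_{ji}$ makes the network irreversible. This case is empirically relevant: Cu\~nat and Zymek (2024) find that large asymmetries in frictions are needed to account for bilateral trade balances.

The size of the possible swings depends on a second feature of the network.

\begin{definition}
The reach $\rho$ is the greatest vector such that $0\le\rho\le m$ and $\beta\rho\le w\rho$.
\end{definition}

\begin{lemma}\label{lem:reach}
The reach exists, and $\rho=m$ if and only if $wm\ge\beta m$. Suppose that $r(w)>\beta$. Then $\rho$ is positive and is a limit of vectors $a$ with
\begin{equation}\label{a}
0<a<m\quad\text{and}\quad wa>\beta a .
\end{equation}
Moreover, the core $\mathcal C=\{i:\rho_i=m_i\}$ is nonempty, and on its complement $\mathcal P$,
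\[
\rho_{\mathcal P}=(\beta I-w_{\mathcal{PP}})^{-1}w_{\mathcal{PC}}\,m_{\mathcal C}.
\]
\end{lemma}

The reach of a peripheral country is thus a Katz--Bonacich centrality that counts its chains of payments into the core. The condition $wm\ge\beta m$ says that network effects outweigh risk in every country: an unbiased representative user settles everything in one currency if all its partners do.

\section{Theoretical results}\label{sec:results}

\subsection{Rise and fall}

\begin{proposition}\label{prop:main}
Fix $(w,m,\beta)$.
\begin{itemize}
\item[(i)] If $w$ is reversible or $r(w)\le\beta$, then every path of every economy converges to an equilibrium.
\item[(ii)] Along every path of every economy, the swing of country $i$ is at most $\rho_i$.
\item[(iii)] Suppose that $w$ is irreversible and $r(w)>\beta$. For every $\varepsilon>0$ there is an economy with three currencies whose only equilibrium is unstable and which has the following property. For almost every initial state and for each $t\in\{1,2\}$, there are arbitrarily late dates at which
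\[
x_{it}\ge\frac{m_i+\rho_i}{2}-\varepsilon\qquad\text{for all }i\text{ simultaneously}.
\]
These properties persist under small changes in $w$, and under small changes in the users' parameters that respect \eqref{agg}.
\end{itemize}
Consequently, the supremum of the swing of country $i$ over all economies and paths equals $\rho_i$ if $w$ is irreversible and $r(w)>\beta$. It equals zero otherwise.
\end{proposition}

When $\rho=m$, part (iii) says that almost all of world trade is settled in currency 1, then in currency 2, then in currency 1 again, without end. Every user gains from matching its partners, and nothing changes in the environment.

Different risk parameters across users are not needed. By persistence, we may take each $\beta/\beta_i^h$ to be a fraction $k_i^h/k$ with a common denominator. Replacing that user by $k_i^h$ copies, each with volume $m_i^h/k_i^h$ and risk parameter $k\beta$, leaves $B_i$ unchanged. The result is exactly the users' game of Kikuchi and Pham, on the network in which each user in $i$ puts weight $w_{ij}$ on each user in $j$.

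{\bf Example}: Take three countries with $m_i=1$ and $\beta=1$. Let $w_{i,i+1}=1+\epsilon$ and $w_{i,i-1}=1-\epsilon$, with indices modulo 3. Then $r(w)=2$ and $\rho=m$. At $\epsilon=0$, every path of every economy converges. For each $\epsilon\in(0,1]$, there is an economy in which two currencies alternate forever in settling more than 99\% of each country's imports.

\subsection{Arbitrary histories}

We next ask what restrictions the model places on the evolution of currency shares. Let $\Delta_0$ be the simplex of shares of $T_0\ge2$ major currencies. A \emph{law of motion} is a continuous map $V:\Delta_0\to\R^{T_0}$ with $\sum_tV_t=0$, such that $V_t(q)>0$ whenever $q_t=0$.

\begin{proposition}\label{prop:any}
Suppose that $w$ is irreversible and $r(w)>\beta$. For every law of motion $V$ and every $\varepsilon>0$, there are an economy with $T>T_0$ currencies, an affine function $q$ of the state, a time scale $\Theta>0$ and a date $s_0$ with the following properties. Along every path, for all $s\ge s_0$, we have $q\in\Delta_0$ and
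\[
|\Theta\dot q-V(q)|\le\varepsilon,\qquad
\Big|x_{it}-\frac{m_i-\rho_i}{T_0}-\rho_iq_t\Big|\le\varepsilon,\qquad
\sum_{t'>T_0}x_{it'}\le\varepsilon
\]
for all $i$ and all $t\le T_0$. Every point of $\Delta_0$ is within $\varepsilon$ of $q(s_0)$ for some path.
\end{proposition}

When $\rho=m$, the vector $q$ approximates the currency shares of every country. The network is the same for all $V$, and only the users and the number of minor currencies change. By Proposition \ref{prop:main}(i) and the following example, neither hypothesis on the network can be dropped.

{\bf Example}: Suppose also that $\rho=m$, and let $T_0=3$. Take a thin annulus around the center of $\Delta_0$ that passes close to the three vertices. Let $V$ point strictly into the annulus on its boundary and turn strictly counterclockwise throughout it. For small $\varepsilon$, a path with $q(s_0)$ inside the annulus stays there and keeps turning. Hence, from a nonempty open set of initial states, three currencies hold near-monopolies in rotation. Reversing the rotation gives an economy on the same network with the opposite order of succession.

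\subsection{Asymmetry and the speed of change}

The bound on the swing does not depend on how irreversible the network is. The speed of change does. For a positive vector $d$, let $W$ be the matrix with entries $d_iw_{ij}/d_j$, and let $\iota(d)$ be the operator norm of $W^-=(W-W^\top)/2$. The network is reversible exactly when $\iota(d)=0$ for some $d$.

\begin{proposition}\label{prop:speed}
For every positive $d$, every path of every economy satisfies
\[
\limsup_{\bar s\to\infty}\frac1{\bar s}\int_0^{\bar s}\sum_id_i^2|\dot x_i|^2\,ds\le\Big(\frac{\iota(d)}\beta\Big)^2\sum_id_i^2m_i^2 .
\]
A nonconstant periodic path has period at least $2\pi\beta/\iota(d)$.
\end{proposition}

In the three-country example, any cycle lasts at least $2\pi/(\sqrt3\,\epsilon)$ times the mean duration of a contract. Nearly reversible trade permits nearly complete changes of dominance, but they can recur only slowly.

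\subsection{The issuers}

In the regime studied by Kikuchi and Pham, a stronger commitment always attracts usage. Call an equilibrium \emph{regular and stable} if each $B_i$ is affine near its argument there and all eigenvalues of the linearization of \eqref{dyn} have negative real part. Suppose that issuer 1 marginally raises the liquidity benefit of its currency, by the same amount for all users. We say that the commitment \emph{backfires} if the resulting derivative of $x_{i1}$ is negative in every country.

\begin{proposition}\label{prop:issuer}
Suppose that $r(w)>\beta$. There is an economy with a regular and stable equilibrium at which a commitment backfires if and only if $w$ is irreversible. Three currencies suffice.
\end{proposition}

\section{The mechanism}\label{sec:mech}

Suppose that $w$ is irreversible and $r(w)>\beta$. Fix $a$ satisfying \eqref{a} and a point $\bar p$ in the interior of $\Delta$. Define $u_i\in A$ and an irreducible stochastic matrix $P$ by
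\begin{equation}\label{coord}
x_i=(m_i-a_i)\bar p+a_iu_i,\qquad P_{ij}=\frac{w_{ij}a_j}{(wa)_i}.
\end{equation}
Let $(\pi_i)$ be the stationary distribution of $P$. We call $p=\sum_i\pi_iu_i$ the \emph{world mix}.

Because $wa>\beta a$, the users can be chosen so that each country almost exactly copies the average mix $(Pu)_i$ of its partners. Every common mix is then almost an equilibrium, and small forces decide how $p$ moves.

Now give country $i$ a small additional response $\eta G_i$ to its partners' mix, with $\sum_i\pi_iG_i=0$. Cost minimization forces the matrices $G_i$ to be symmetric. Their direct effects cancel. However, the response of $j$ travels through the network to $i$, which responds in turn. The net effect on the world mix is
\[
\eta^2\sum_{i,j}\pi_iQ_{ij}G_iG_j,\qquad Q=P(I-P)^{-1},
\]
where $Q$ acts on vectors with $\pi$-mean zero. On a reversible network, $G_iG_j$ and $G_jG_i$ receive equal weight, so the sum is symmetric. On an irreversible network a commutator survives, and every antisymmetric matrix is a commutator of two symmetric ones. With two currencies the $G_i$ are scalars and commute, which is why our construction uses a third.

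To state this precisely, call a vector field on $A$ \emph{pairwise} if it has the form
\[
p\mapsto g_0+\sum_{t<t'}(e_t-e_{t'})\,\psi_{tt'}(p_t-p_{t'}),
\]
where $g_0\in H$ and each $\psi_{tt'}$ is continuous and piecewise affine with finitely many kinks. Call $F$ \emph{admissible} if it is the sum of a pairwise field and $L(p-c)$, for an arbitrary linear map $L:H\to H$. For $\kappa\in(0,1/T)$ and $\Lambda>0$, let
\[
K=\{p\in A:p_t\ge\kappa\text{ for all }t\},\qquad D(p)=\Lambda(\Pi_K(p)-p).
\]
The force $D$ vanishes on $K$ and keeps the world mix away from the boundary of $\Delta$.

\begin{lemma}\label{lem:sim}
Fix an admissible $F$, $\kappa\in(0,1/T)$ and $\delta>0$. There is $\tau_0\in(0,\delta]$ such that, for every sufficiently large $\Lambda$, there are a constant $C$ and economies indexed by all sufficiently small $\eta>0$ with the following properties. Write $\tau=\eta^2s$.
\begin{itemize}
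\item[(i)] Along every path, for all $\tau\ge\tau_0$,
\[
\max_i|u_i-p|\le C\eta,\qquad\dist(p,K)\le\frac\kappa2,\qquad\Big|\frac{dp}{d\tau}-F(p)-D(p)\Big|\le C\eta .
\]
The same holds after any change in $w$ or the users that alters each $\dot u_i$ by at most $\eta^3$.
\item[(ii)] If initially $u_i=p^0\in K$ for all $i$, then $|p-p^0|\le\delta$ at $\tau=\tau_0$.
\item[(iii)] Let $p^*$ be an interior point of $K$ at which no $\psi_{tt'}$ has a kink and $F'(p^*)$ is invertible. The system is affine on a neighborhood of $u=(p^*,\dots,p^*)$ that does not depend on $\eta$. Its matrix $M_\eta$ has $T-1$ eigenvalues $\eta^2(\lambda_j+o(1))$, where the $\lambda_j$ are the eigenvalues of $F'(p^*)$. Its other eigenvalues have negative real part. For $z\in H^n$, every country's component of $\eta^2M_\eta^{-1}z$ tends to $F'(p^*)^{-1}\sum_j\pi_jz_j$ as $\eta\to0$.
\end{itemize}
\end{lemma}

For Proposition \ref{prop:main}(iii), we take $F$ to be an oscillator of van der Pol type, stretched along one edge of the simplex. For Proposition \ref{prop:any}, pairs of minor currencies play the role of the hidden units of a neural network, in the spirit of Funahashi and Nakamura (1993).

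\section{Conclusion}

Two conditions decide whether a strongly connected trade network guarantees that currency competition settles down. It does if the network is reversible or if $r(w)\le\beta$. Otherwise the network is compatible with perpetual swings arbitrarily close to its reach and, given enough minor currencies, with essentially arbitrary slow histories.

These results say what the network permits. They use heterogeneous users within countries, and they do not show that cycles are typical or that they explain past transitions. They also assume myopic users and fixed commitments. Whether forward-looking users or issuers would dampen the swings remains open.

\appendix
\section*{Appendix: Proofs}

We use three standard results.
\begin{itemize}
\item \emph{Hoffman (1952).} The distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. The constant does not depend on their right-hand sides.
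\item \emph{Poincar\'e--Bendixson.} For a Lipschitz vector field in the plane, the limit set of a bounded solution is a periodic orbit if it contains no rest point. Every periodic orbit encloses a rest point.
\item \emph{Leshno et al.\ (1993).} If $\Psi:\R\to\R$ is continuous and not a polynomial, the functions $\Psi\circ\ell$ with $\ell$ affine span a dense subspace of the continuous functions on any compact subset of a Euclidean space.
\end{itemize}
We also note that $D_t(p)=\Lambda\max\{-\lambda,\kappa-p_t\}$ for some $\lambda=\lambda(p)\ge0$. Hence
\begin{equation}\label{D}
\sum_tD_t=0,\qquad p_t\le p_{t'}\Rightarrow D_t\ge D_{t'},\qquad D_t>0\Rightarrow p_t<\kappa ,
\end{equation}
and $D_t$ takes the same value at all $t$ with $\Pi_K(p)_t>\kappa$. By the projection inequality,
\begin{equation}\label{Din}
(p-p')\cdot D(p)\le-\Lambda\dist(p,K)^2\qquad\text{for all }p'\in K.
\end{equation}

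\begin{proof}[Proof of Lemma \ref{lem:reach}]
The set of vectors satisfying the constraints contains zero, is compact, and is closed under coordinatewise maxima. It therefore has a greatest element $\rho$, which equals $m$ exactly when $wm\ge\beta m$. The vector $\min\{m,w\rho/\beta\}$ is at least $\rho$ and satisfies the constraints, so it equals $\rho$.

Let $r(w)>\beta$. A small positive Perron vector $a^0$ satisfies \eqref{a}, so $\rho\ge a^0>0$. The vector $(1-\epsilon)\rho+\epsilon a^0$ satisfies \eqref{a} for every $\epsilon\in(0,1]$. The core is nonempty, since otherwise $\rho$ could be scaled up. For $i\in\mathcal P$, the numbers $w_{ij}\rho_j/(\beta\rho_i)$ sum to one over $j$, and every country has a directed path to the core. Hence $r(w_{\mathcal{PP}})<\beta$, and the formula follows from $\beta\rho_{\mathcal P}=(w\rho)_{\mathcal P}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sim}]
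For profiles of numbers or vectors, write $\langle\xi,\xi'\rangle=\sum_i\pi_i\,\xi_i\cdot\xi_i'$, with norm $\|\cdot\|$. Let $\Omega\subset A$ be a compact convex set whose interior contains $\Delta$ and all feasible values of the $u_i$.

\emph{Step 1: the matrices.} The matrix $P$ is not self-adjoint for this inner product. Otherwise the weights $d_i^2=\pi_i/(a_i(wa)_i)$ would make $w$ reversible. Since $P$ preserves both the constants and the mean-zero vectors, $Q=(I-P)^{-1}-I$ is not self-adjoint on the latter. We can thus choose mean-zero $\alpha,\alpha'\in\R^n$ with
\[
\langle\alpha,Q\alpha'\rangle-\langle\alpha',Q\alpha\rangle=2 .
\]
Work in an orthonormal basis of $H$, and let $L^-=(L-L^\top)/2$. Take $S$ diagonal with distinct diagonal entries. Set $S'_{kl}=L^-_{kl}/(S_{kk}-S_{ll})$ for $k\ne l$, and $S'_{kk}=0$. Then $S'$ is symmetric and $SS'-S'S=L^-$.

Put $G_i=\alpha_iS+\alpha_i'S'$. These matrices are symmetric and have $\pi$-mean zero. The matrix
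\[
L_0:=\sum_i\pi_iG_i(QG)_i=\langle\alpha,Q\alpha\rangle S^2+\langle\alpha',Q\alpha'\rangle S'^2+\langle\alpha,Q\alpha'\rangle SS'+\langle\alpha',Q\alpha\rangle S'S
\]
has antisymmetric part $L^-$, so $L-L_0$ is symmetric.

A symmetric map on $H$ extends to a symmetric $T\times T$ matrix $R$ with zero row sums, and $R=-\sum_{t<t'}R_{tt'}(e_t-e_{t'})(e_t-e_{t'})^\top$. Hence the fields $p\mapsto G_i(p-c)$ and
\[
g(p):=F(p)-L_0(p-c)
\]
are pairwise.

\emph{Step 2: the users.} Write $\bar x_i=(m_i-a_i)\bar p$ and $v=Pu$. In the coordinates \eqref{coord}, the system is $\dot u_i=b_i(v_i)-u_i$, where
\[
b_i(v_i)=\frac{B_i\big((w\bar x)_i+(wa)_iv_i\big)-\bar x_i}{a_i}.
\]
A user contributes a term $\Pi_{\mu\Delta}(\nu v_i+\phi)$ to $b_i+\bar x_i/a_i$. Here $\mu=m_i^h/a_i$ and $\nu=(wa)_i/(a_i\beta_i^h)$, while $\phi\in\R^T$ can be set freely through $f_i^h$. Condition \eqref{agg} becomes
\[
\sum\mu=\frac{m_i}{a_i},\qquad\sum\nu=\frac{(wa)_i}{\beta a_i}>1 .
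\]
We claim that for a small fixed $\theta>0$, any $\Lambda$, and all sufficiently small $\eta$, users can be chosen so that on $\Omega$
\begin{equation}\label{b}
b_i=\sigma+\eta G_i(\cdot-c)+\eta^2(g+D),\qquad\sigma:=(1-\theta)\Pi_\Delta+\theta\id .
\end{equation}

Multiplying $(\mu,\nu,\phi)$ by a positive number multiplies the user's term by that number. The user $(1,1,0)$ gives $\Pi_\Delta$. Up to an additive constant, single users also give the following maps on $\Omega$.
\begin{itemize}
\item The identity, with $\nu=1$, $\phi=0$ and $\mu$ large.
\item The projection $\Pi_K$, with $(\mu,\nu,\phi)=(1-T\kappa,1,0)$.
\item The ramp $p\mapsto(e_t-e_{t'})\min\{l',\max\{l,p_t-p_{t'}\}\}$ for any $l<l'$. Take $\mu=l'-l$, $\nu=2$, $\phi_t=-(l+l')$, $\phi_{t'}=0$, and the other coordinates of $\phi$ very negative.
\end{itemize}
On $A$ we have $\sum_{t<t'}(e_t-e_{t'})(p_t-p_{t'})=T(p-c)$. Adding a large multiple $C_1\id$ to a pairwise field therefore makes all its $\psi_{tt'}$ increasing. On $\Omega$ the result is a constant plus a positive combination of ramps. The breakpoints of these ramps can be placed at the kinks and outside the relevant range.

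Now write the right-hand side of \eqref{b} as
\begin{multline*}
(1-\theta)\Pi_\Delta+(\theta-C_1\eta-C_1\eta^2-\Lambda\eta^2)\id\\
+\eta\,[G_i(\cdot-c)+C_1\id]+\eta^2[g+C_1\id]+\eta^2\Lambda\Pi_K .
\end{multline*}
For small $\eta$ all the coefficients are positive. Finitely many users thus produce this map plus a constant vector $k_i=O(\theta)+O(\eta)$, and their $\nu$'s sum to $1+O(\eta)$.

For small $\theta$ and then small $\eta$, the vector $\bar x_i/a_i-k_i$ is positive, and so is the unused part of $\sum\nu$. Add $T$ users whose $\mu$'s are the coordinates of this vector and who share the unused $\nu$ equally. Give the $t$-th of them so large a $\phi_t$ that it uses only currency $t$ on $\Omega$. This yields \eqref{b}. The $\mu$'s sum to $m_i/a_i$ because $b_i$ takes values in $A$.

In Steps 3--5 we allow an additional term in $H$ of norm at most $\eta^3$ in each $\dot u_i$. We take $\eta\le\min\{1,1/\Lambda\}$. The constants in Steps 3 and 4 do not depend on $\Lambda$, $\eta$ or $\tau_0$.

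\emph{Step 3: the countries move together.} Let $\xi_i=u_i-p$, so that $v_i=p+(P\xi)_i$. We have $\|P\xi\|\le\|\xi\|$. By irreducibility, there is $\gamma>0$ such that all mean-zero $\xi$ satisfy
\begin{equation}\label{gap}
\langle\xi,P\xi\rangle=\|\xi\|^2-\tfrac12\sum_{i,j}\pi_iP_{ij}|\xi_i-\xi_j|^2\le(1-2\gamma)\|\xi\|^2 .
\end{equation}
The map $2\Pi_\Delta-\id$ is nonexpansive, and hence so is $2\sigma-\id$. Thus $\sigma(v_i)-\sigma(p)=\frac12((P\xi)_i+\xi_i')$ for some $\xi'$ with $\|\xi'\|\le\|\xi\|$. Since $\xi$ has mean zero,
\[
\frac12\frac d{ds}\|\xi\|^2=-\|\xi\|^2+\tfrac12\langle\xi,P\xi+\xi'\rangle+O(\eta)\|\xi\|\le-\gamma\|\xi\|^2+O(\eta)\|\xi\| .
\]
So $\xi=O(\eta)$ from a date $s=O(\log(1/\eta))$ on, and from $s=0$ on if $\xi(0)=0$.

\emph{Step 4: the world mix leaves the boundary.} Once $\xi=O(\eta)$, we average \eqref{b} and use $\sum_i\pi_iG_i=0$ to obtain
\[
\frac{dp}{d\tau}=\frac{1-\theta}{\eta^2}\sum_i\pi_i(\Pi_\Delta(v_i)-v_i)+D(p)+O(1).
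\]
Let $p'\in K$. For small $\eta$, the point $p'+v_i-p$ lies in $\Delta$. The projection inequality at this point gives $(p-p')\cdot(\Pi_\Delta(v_i)-v_i)\le0$. Together with \eqref{Din}, this yields a constant $C_0\ge1$ such that
\begin{equation}\label{pull}
(p-p')\cdot\frac{dp}{d\tau}\le C_0|p-p'|-\Lambda\dist(p,K)^2 .
\end{equation}
Set $\tau_0=\delta/C_0$. Taking $p'=p^0$ in \eqref{pull} proves (ii).

For small $\eta$, Step 3 applies to every path from $\tau=\tau_0/3$ on. Taking $p'=\Pi_K(p)$ gives $\frac d{d\tau}\dist(p,K)\le C_0-\Lambda\dist(p,K)$ almost everywhere. For large $\Lambda$, it follows that $\dist(p,K)\le\kappa/2$ for all $\tau\ge2\tau_0/3$. From then on, $v_i\in\Delta$ and $\sigma(v_i)=v_i$.

\emph{Step 5: the slow motion.} Constants may now depend on $\Lambda$. For $\tau\ge2\tau_0/3$,
\begin{align}
\dot p&=\eta\sum_i\pi_iG_i(P\xi)_i+\eta^2(g(p)+D(p))+O(\eta^3),\label{pdot}\\
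\dot\xi_i&=-((I-P)\xi)_i+\eta G_i(p-c)+O(\eta^2).\notag
\end{align}
In particular, $\dot p=O(\eta^2)$. Let $\chi(p)$ be the mean-zero solution of $((I-P)\chi)_i=G_i(p-c)$. The difference $\hat\xi=\xi-\eta\chi(p)$ satisfies $\frac d{ds}\hat\xi=-(I-P)\hat\xi+O(\eta^2)$. By \eqref{gap}, $\hat\xi=O(\eta^2)$ after a further time $O(\log(1/\eta))$, and hence for all $\tau\ge\tau_0$. Since $\sum_i\pi_iG_i(P\chi)_i=L_0(p-c)$, equation \eqref{pdot} becomes
\[
\dot p=\eta^2(F(p)+D(p))+O(\eta^3).
\]
This proves (i).

\emph{Step 6: the linearization.} By \eqref{b}, each $b_i$ is affine near $p^*$, with derivative $I+\eta G_i+\eta^2g'(p^*)$. In the coordinates $(p,\xi)$,
\[
M_\eta=\begin{pmatrix}\eta^2g'(p^*)&\eta M_{12}\\ \eta M_{21}&-(I-P)+O(\eta)\end{pmatrix},
\]
where $M_{12}\xi=\sum_i\pi_iG_i(P\xi)_i$ and $(M_{21}p)_i=G_ip$. Thus $M_{12}(I-P)^{-1}M_{21}=L_0$.

The Schur complement of the lower right block in $M_\eta-\eta^2\lambda I$ is therefore $\eta^2(F'(p^*)-\lambda I+O(\eta))$, uniformly for bounded complex $\lambda$. Rouch\'e's theorem gives the $T-1$ small eigenvalues. The others tend to the eigenvalues of $-(I-P)$ on mean-zero profiles, which have negative real part by \eqref{gap}. By block inversion, the upper left block of $\eta^2M_\eta^{-1}$ tends to $F'(p^*)^{-1}$ and the other blocks tend to zero. This proves (iii).
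\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}(i)]
\emph{Suppose that $r(w)\le\beta$.} Let $a^R$ and $a^L$ be positive right and left Perron vectors of $w$. The Cauchy--Schwarz inequality gives
\[
|(wx)_i|^2\le r(w)\,a_i^R\sum_jw_{ij}|x_j|^2/a_j^R .
\]
Hence $w$ has operator norm at most $r(w)$ for the norm $\|x\|^2=\sum_i(a_i^L/a_i^R)|x_i|^2$. By \eqref{agg}, each $B_i$ is $1/\beta$-Lipschitz. For any equilibrium $x^*$ we therefore have $\|x+\dot x-x^*\|\le\|x-x^*\|$, that is,
\[
\frac d{ds}\|x-x^*\|^2\le-\|\dot x\|^2 .
\]
So $\dot x\to0$ along some sequence of dates, and some limit point of the path is an equilibrium. The distance to that equilibrium is nonincreasing, so the path converges to it.

\emph{Suppose that $w$ is reversible,} with weights $d$. We use the error-bound method of Luo and Tseng (1993). Divide the initial state among the users in proportion to their volumes, and let each user adjust toward its best response at rate one. The country totals then follow the given path. In the rest of this proof, $x$ denotes the profile of all users, which lies in a polytope $Z$. Define
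\begin{equation}\label{Phi}
\Phi(x)=\sum_{i,h}d_i^2\Big(f_i^h\cdot x_i^h-\frac{\beta_i^h}2|x_i^h|^2\Big)+\frac12\sum_{i,j}d_i^2w_{ij}\,x_i\cdot x_j .
\end{equation}
In the inner product with weights $d_i^2\beta_i^h$, the dynamics are $\dot x=\Pi_Z(x+\nabla\Phi)-x$. Hence
\begin{equation}\label{vi}
\langle\nabla\Phi-\dot x,\;x'-x-\dot x\rangle\le0\qquad\text{for all }x'\in Z.
\end{equation}
Taking $x'=x$ gives $\dot\Phi\ge\|\dot x\|^2$. So $\Phi$ increases to a limit $\Phi_\infty$. Since $\dot x$ is square integrable and Lipschitz in time, $\dot x\to0$.

The vector field is affine on each of finitely many polytopes covering $Z$. On those that contain a rest point we apply Hoffman's bound. On the others the norm of the field is bounded away from zero. A nearest rest point $x^*=x^*(s)$ therefore satisfies $\|x^*-x\|\le C\|\dot x\|$. Using \eqref{vi} with $x'=x^*$, and the fact that $\Phi$ is quadratic, we get
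\[
\Phi(x^*)-\Phi(x)\le\dot\Phi+\|\dot x\|\,\|x^*-x\|+C\|x^*-x\|^2\le C'\dot\Phi .
\]
Two rest points in the relative interior of the same face of $Z$ have the same value of $\Phi$, because the derivative of $\Phi$ along the segment between them vanishes at both ends. So $\Phi$ takes finitely many values at rest points, and $\Phi(x^*(s))=\Phi_\infty$ for large $s$. It follows that $\Phi_\infty-\Phi$ decays exponentially. Since $\int_s^{s+1}\|\dot x\|\le(\Phi_\infty-\Phi(x(s)))^{1/2}$, the path has finite length and converges to a rest point.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}(ii)]
A projection onto a simplex is piecewise affine. On each piece, its derivative subtracts the mean from the coordinates in use and sets the other coordinates to zero. This linear map sends each $e_t-e_{t'}$ to a vector of $\ell^1$-norm at most 2. The vectors $(e_t-e_{t'})/2$ are the extreme points of the unit $\ell^1$-ball of $H$. By \eqref{agg},
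\[
|B_i(y)-B_i(y')|_1\le|y-y'|_1/\beta\qquad\text{whenever }y-y'\in H .
\]
Let $\hat\rho_i\le m_i$ be half the $\ell^1$-diameter of the set of limit points of $x_i$. By \eqref{dyn}, up to a vanishing term, $x_i$ is an exponentially weighted average of past values of $B_i$. Its limit points thus lie in the convex hull of the points $B_i((wx')_i)$, where $x'$ ranges over the limit points of the path. Hence $\beta\hat\rho\le w\hat\rho$, and so $\hat\rho\le\rho$. Each coordinate of a vector in $H$ is at most half its $\ell^1$-norm, so the swing of country $i$ is at most $\hat\rho_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}(iii)]
Let $T=3$, $\kappa<1/100$ and $z_0=1-10\kappa$. Use the coordinates
\[
z=p_1-p_2,\qquad Y=p_3/\kappa-2 .
\]
Let $\psi$ be the continuous odd function that equals $z/2$ on $[0,z_0]$ and is affine on $[z_0,\infty)$ with $\psi(z_0+\kappa)=-3$. Let $F$ be the field
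\[
\frac{dz}{d\tau}=-Y+\psi(z),\qquad\frac{dY}{d\tau}=z .
\]
It is an affine field plus $\frac12(e_1-e_2)\psi(p_1-p_2)$, so it is admissible. The set $K^+=\{p:\dist(p,K)\le\kappa/2\}$ is convex and contained in $\Delta$. Fix $\Lambda$ so large that Lemma \ref{lem:sim} applies with $\delta=1$ and that $K^+$ is forward invariant under $F+D$.

\emph{Step 1: the only rest point of $F+D$ in $K^+$ is the point $p^*$ with $z=Y=0$.} At a rest point,
\[
D_1-D_2=Y-\psi(z),\qquad D_3=-\kappa z .
\]
We use \eqref{D} in each of three cases.
\begin{itemize}
\item If $z=0$, then $D_1=D_2$, so $Y=0$.
\item If $z<0$, then $D_3>0$, so $Y<-1$. But $D_1\ge D_2$ gives $Y\ge\psi(z)\ge-1/2$, a contradiction.
\item If $z>0$, then $D_1\le D_2$, so $-2\le Y\le\psi(z)\le1/2$. Hence $z<1-9\kappa$ and $p_3\le2.5\kappa$. Then $p_1>p_2=(1-p_3-z)/2>3\kappa>p_3$. This gives $D_3\ge0$, contradicting $D_3=-\kappa z$.
\end{itemize}

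\emph{Step 2: every other solution of $F+D$ in $K^+$ swings.} The disc $z^2+Y^2\le z_0^2$ lies in $K$, and on it $\frac d{d\tau}(z^2+Y^2)=z^2\ge0$. A nonconstant solution therefore stays away from $p^*$. Its limit set is a periodic orbit enclosing $p^*$.

This orbit does not meet the open disc. If it did, it would stay in the disc backward in time, and hence at all times. Then $z^2+Y^2$ would be periodic and monotone, which forces $z\equiv0$ and $Y\equiv0$.

The orbit thus crosses the line $Y=0$ both at some $z\ge z_0$ and at some $z\le-z_0$. At these points $p_1\ge1-6\kappa$ and $p_2\ge1-6\kappa$, respectively. So every nonconstant solution enters both open sets $\{p_t>1-7\kappa\}$, $t=1,2$, at arbitrarily late times.

\emph{Step 3: the paths of the economy.} Let $U$ be a small open ball around $p^*$, disjoint from both sets $\{p_t>1-8\kappa\}$. By compactness and continuous dependence, there is $\bar\tau$ such that every solution of $F+D$ starting in $K^+\setminus U$ visits both sets $\{p_t>1-7\kappa\}$ during $[1,\bar\tau]$.

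Take $\eta$ small, and consider a path with $p\notin U$ at some time $\tau\ge\tau_0$. By Lemma \ref{lem:sim}(i) and Gronwall's inequality, $p$ visits both sets $\{p_t>1-8\kappa\}$ during $[\tau+1,\tau+\bar\tau]$. At these visits $p$ is again outside $U$, so the argument repeats forever. At each visit to the $t$-th set,
\[
x_{it}\ge(m_i-a_i)\bar p_t+a_i(1-9\kappa)\qquad\text{for all }i .
\]
This is the required inequality, provided that at the outset we take $a$ close to $\rho$, $\bar p$ close to $(\frac12,\frac12,0)$, and $\kappa$ small.

\emph{Step 4: the exceptional paths.} Every remaining path has $p\in U$ for all $\tau\ge\tau_0$. This includes every constant path. For $U$ and $\eta$ small, such a path stays in a compact part of the neighborhood in Lemma \ref{lem:sim}(iii).

The matrix $F'(p^*)$ has trace $1/2$ and determinant $1$. Hence $M_\eta$ is invertible and has an eigenvalue with positive real part. The equilibrium is therefore unique and unstable. Moreover, a path that stays in that neighborhood lies in a fixed proper affine subspace at all large integer dates. The flow maps of a Lipschitz field have Lipschitz inverses, so the initial states of these paths form a null set.

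\emph{Step 5: persistence.} Fix $\eta$. A small change in the parameters alters each $\dot u_i$ by at most $\eta^3$, so Step 3 still applies. Near $p^*$, each user constructed in Lemma \ref{lem:sim} has a strictly higher marginal cost for the currencies it does not use than for those it uses. After a small change, the system is therefore still affine on the compact set of Step 4, with a matrix close to $M_\eta$. So Step 4 also applies.

Finally, $x_{i2}\ge(m_i+\rho_i)/2-\varepsilon$ implies $x_{i1}\le(m_i-\rho_i)/2+\varepsilon$. The swing is thus at least $\rho_i-2\varepsilon$. With parts (i) and (ii), this gives the last statement of the proposition.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:any}]
By compactness, there is $\gamma\in(0,\varepsilon]$ such that $V_t(q)\ge2\gamma$ whenever $q_t\le\gamma$. Write $z^+=\max\{z,0\}$, and let $\Psi$ be the inverse of $z\mapsto z+z^+$. Choose $J\ge1$, affine functions $\ell_k$, and zero-sum vectors $\omega_k\in\R^{T_0}$ such that
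\[
\Big|V(q)-\sum_{k=1}^J\omega_k\Psi(\ell_k(q))\Big|\le\frac\gamma2\qquad\text{on }\Delta_0 .
\]
Add $J$ pairs $(k',k'')$ of minor currencies, so that $T=T_0+2J$. Define
\[
q_t=p_t+\frac1{T_0}\sum_{t'>T_0}p_{t'}\quad(t\le T_0),\qquad z_k=p_{k'}-p_{k''}.
\]
If $p\in\Delta$, then $q\in\Delta_0$.

We use a small number $\zeta\le\gamma$, and a number $\delta$ that is small relative to $\zeta$. Let
\[
\kappa=\frac\zeta{16J},\qquad E=\Big\{p\in A:p_{k'}+p_{k''}=\frac\zeta{4J}\text{ for all }k\Big\}.
\]
The vector $p-\Pi_E(p)$ is constant across the major currencies and within each pair. Moving in its direction therefore changes neither $q$ nor $z$. Extend each $\omega_k$ by zeros, and consider the admissible field
\[
F(p)=\frac1\delta\sum_k\omega_kz_k+\sum_k\frac{e_{k'}-e_{k''}}2\Big(\ell_k(q)-\frac{z_k+z_k^+}\delta\Big)-\frac{p-\Pi_E(p)}\delta .
\]
Apply Lemma \ref{lem:sim} with this $\delta$, with $\Lambda\ge1/\delta$, and with $\eta$ so small that the errors $C\eta$ in part (i) are at most $\delta$.

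From now on, constants depend only on $T$, the $\omega_k$ and the $\ell_k$. We consider $\tau\ge\tau_0$. The word ``soon'' means after a further slow time $O(\delta\log(1/\delta))$, uniformly over paths.

\emph{Step 1.} We have
\begin{equation}\label{z}
\frac{dz_k}{d\tau}=\ell_k(q)-\frac{z_k+z_k^+}\delta+D_{k'}-D_{k''}+O(\delta),
\end{equation}
and $z_k(D_{k'}-D_{k''})\le0$ by \eqref{D}. Hence soon $z_k=O(\delta)$. From then on, $F(p)=-(p-\Pi_E(p))/\delta+O(1)$.

\emph{Step 2.} Let $p'=\Pi_{K\cap E}(p)$. By \eqref{Din}, $\Lambda\ge1/\delta$ and Hoffman's bound,
\begin{align*}
\frac12\frac d{d\tau}|p-p'|^2&\le C|p-p'|-\frac{\dist(p,E)^2+\dist(p,K)^2}\delta\\
&\le C|p-p'|-\frac{|p-p'|^2}{C\delta}.
\end{align*}
So soon $|p-p'|=O(\delta)$, and hence $F(p)=O(1)$. Then $\frac d{d\tau}\dist(p,K)\le C-\Lambda\dist(p,K)$. After a further time $(\log\Lambda)/\Lambda\le\delta\log(1/\delta)$, we have $D(p)=O(1)$ and $dp/d\tau=O(1)$.

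\emph{Step 3.} Each minor coordinate of $p$, and of $\Pi_K(p)$, now equals $2\kappa+O(\delta)$, which exceeds $\kappa$. Hence $D_{k'}=D_{k''}$. By \eqref{z}, the variable $\hat z_k=z_k/\delta$ satisfies
\[
\delta\,\frac{d\hat z_k}{d\tau}=\ell_k(q)-(\hat z_k+\hat z_k^+)+O(\delta).
\]
The function $z+z^+$ has slope at least one, and $\Psi(\ell_k(q))$ moves at bounded speed. So soon $\hat z_k=\Psi(\ell_k(q))+O(\delta)$. For small $\delta$ this gives
\begin{equation}\label{q}
\Big|\frac{dq}{d\tau}-V(q)-\tilde D\Big|\le\gamma,\qquad\text{where}\quad\tilde D_t=D_t-\frac1{T_0}\sum_{t'\le T_0}D_{t'} .
\end{equation}

\emph{Step 4.} If $q_t$ is a smallest coordinate of $q$, then $\tilde D_t\ge0$ by \eqref{D}. If also $q_t\le\zeta$, then $dq_t/d\tau\ge\gamma$ by \eqref{q}. For small $\delta$, it follows that $\min_tq_t\ge\zeta$ for all $\tau\ge\tau_1:=2\zeta/\gamma$. Every major coordinate of $p$ then exceeds $\zeta/2$, so $p\in K$ and $D=0$.

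Set $\Theta=\eta^{-2}$ and $s_0=\Theta\tau_1$. Then \eqref{q} gives $|\Theta\dot q-V(q)|\le\varepsilon$. The two bounds on $x_i$ follow from \eqref{coord} and $|u_i-p|\le\delta$, provided that $a$ is close to $\rho$, $\bar p$ is close to the uniform distribution on the major currencies, and $\zeta$ is small.

\emph{Step 5.} Given $q^*\in\Delta_0$, let $p^0\in E$ be the point with $z=0$ and $q_t=(1-T_0\zeta)q_t^*+\zeta$. All its coordinates are at least $2\kappa$. Start from $u_i=p^0$ for all $i$. By Lemma \ref{lem:sim}(ii), at time $\tau_0$ the point $p$ is within $\delta$ of $p^0$ and lies in $K$. The bounds of Steps 1 and 2 therefore hold from $\tau_0$ on, without delay. Hence $dp/d\tau=O(1)$ on $[\tau_0,\tau_1]$, and $|q-q^*|\le C\zeta(1+1/\gamma)$ at time $\tau_1$. This is at most $\varepsilon$ for small $\zeta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:speed}]
Lift the path to the users as in the proof of Proposition \ref{prop:main}(i). The optimality of each best response gives
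\[
(y_i+f_i^h-\beta_i^hx_i^h)\cdot\dot x_i^h\ge\beta_i^h|\dot x_i^h|^2 .
\]
By \eqref{agg} and the Cauchy--Schwarz inequality, $\sum_h\beta_i^h|\dot x_i^h|^2\ge\beta|\dot x_i|^2$. Let $X_i=d_ix_i$, and define $\Phi$ by \eqref{Phi}. Summing with weights $d_i^2$ yields
\[
\dot\Phi+\sum_{i,j}W^-_{ij}\,\dot X_i\cdot X_j\ge\beta|\dot X|^2 .
\]
Since $\Phi$ is bounded, the long-run average of $\dot\Phi$ is zero. The second term is at most $\iota(d)|\dot X||X|$, and $|X|^2\le\sum_id_i^2m_i^2$. Averaging and applying the Cauchy--Schwarz inequality proves the first claim.

On a path with period $\bar s$, we may replace $X$ by its deviation from its mean without changing the average of the second term. By Wirtinger's inequality, the root mean square of this deviation is at most $\bar s/(2\pi)$ times that of $\dot X$. Hence $\beta\le\iota(d)\bar s/(2\pi)$ unless the path is constant.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:issuer}]
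Let $\bar e=e_1-c$. Raising the liquidity benefit of currency 1 by $\epsilon$ has the same effect as adding $\epsilon\bar e$ to every $y_i$.

Suppose that $w$ is reversible, and give $H^n$ the inner product with weights $d_i^2$. Then $w$ is self-adjoint. The block-diagonal map $\Sigma$ with blocks $B_i'(y_i)$ is self-adjoint and positive semidefinite. The maps $\Sigma w$ and $\Sigma^{1/2}w\Sigma^{1/2}$ have the same eigenvalues, so stability makes $I-\Sigma^{1/2}w\Sigma^{1/2}$ positive definite. The derivative of the equilibrium is the image of $(\bar e,\dots,\bar e)$ under
\[
(I-\Sigma w)^{-1}\Sigma=\Sigma^{1/2}(I-\Sigma^{1/2}w\Sigma^{1/2})^{-1}\Sigma^{1/2},
\]
which is positive semidefinite. Thus $\sum_id_i^2\,\partial x_{i1}/\partial\epsilon\ge0$, and the commitment does not backfire.

Suppose that $w$ is irreversible, and let $T=3$. In an orthonormal basis of $H$ whose first vector is $\bar e/|\bar e|$, define $L$ by
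\[
L^{-1}=\begin{pmatrix}1&-2\\2&-2\end{pmatrix}.
\]
Both eigenvalues of $L$ have negative real part, and $\bar e\cdot L^{-1}\bar e>0$. Apply Lemma \ref{lem:sim} to $F(p)=L(p-c)$ with $\kappa=1/6$. By \eqref{b}, the state $u=(c,\dots,c)$ is an equilibrium. By Lemma \ref{lem:sim}(iii), it is regular and stable for small $\eta$.

The commitment adds $\epsilon(I+O(\eta))\bar e/(wa)_i$ to $\dot u_i$. Hence, for every $i$, as $\eta\to0$,
\[
\eta^2\frac{\partial u_{i1}}{\partial\epsilon}\longrightarrow-\big(\bar e\cdot L^{-1}\bar e\big)\sum_j\frac{\pi_j}{(wa)_j}<0 .
\]
The commitment therefore backfires for small $\eta$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Abadi, J., J. Fern\'andez-Villaverde, and D. Sanches (2026): ``International Currency Dominance,'' Federal Reserve Bank of Philadelphia Working Paper 26-21.
\item Anderson, J. E. and E. van Wincoop (2003): ``Gravity with Gravitas: A Solution to the Border Puzzle,'' \emph{American Economic Review}, 93.
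\item Andrade, G. P., R. Frongillo, and G. Piliouras (2021): ``Learning in Matrix Games Can Be Arbitrarily Complex,'' arXiv:2103.03405.
\item Anshelevich, E. and S. Sekar (2014): ``Approximate Equilibrium and Incentivizing Social Coordination,'' arXiv:1404.4718.
\item Apt, K. R., S. Simon, and D. Wojtczak (2022): ``Coordination Games on Weighted Directed Graphs,'' \emph{Mathematics of Operations Research}, 47; arXiv:1910.02693.
\item Ballester, C., A. Calv\'o-Armengol, and Y. Zenou (2006): ``Who's Who in Networks. Wanted: The Key Player,'' \emph{Econometrica}, 74.
\item Belhaj, M. and F. Dero\"ian (2014): ``Competing Activities in Social Networks,'' \emph{B.E. Journal of Economic Analysis and Policy}, 14.
\item Bordo, M. D. and C. Bastidon (2026): ``Currency Dominance Is Not Forever: Some Insights from a Non-linear Dynamic Model,'' Griswold Center Working Paper 355.
\item Cohen, M. A. and S. Grossberg (1983): ``Absolute Stability of Global Pattern Formation and Parallel Memory Storage by Competitive Neural Networks,'' \emph{IEEE Transactions on Systems, Man, and Cybernetics}, 13.
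\item Cu\~nat, A. and R. Zymek (2024): ``Bilateral Trade Imbalances,'' \emph{Review of Economic Studies}, 91.
\item Debreu, G. (1974): ``Excess Demand Functions,'' \emph{Journal of Mathematical Economics}, 1.
\item Farhi, E. and M. Maggiori (2018): ``A Model of the International Monetary System,'' \emph{Quarterly Journal of Economics}, 133.
\item Fruchart, M., R. Hanai, P. B. Littlewood, and V. Vitelli (2021): ``Non-reciprocal Phase Transitions,'' \emph{Nature}, 592.
\item Funahashi, K. and Y. Nakamura (1993): ``Approximation of Dynamical Systems by Continuous Time Recurrent Neural Networks,'' \emph{Neural Networks}, 6.
\item Gopalakrishnan, R., J. R. Marden, and A. Wierman (2014): ``Potential Games Are Necessary to Ensure Pure Nash Equilibria in Cost Sharing Games,'' \emph{Mathematics of Operations Research}, 39.
\item Gopinath, G. and J. C. Stein (2021): ``Banking, Trade, and the Making of a Dominant Currency,'' \emph{Quarterly Journal of Economics}, 136.
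\item Hoffman, A. J. (1952): ``On Approximate Solutions of Systems of Linear Inequalities,'' \emph{Journal of Research of the National Bureau of Standards}, 49.
\item Kelly, F. P. (1979): \emph{Reversibility and Stochastic Networks}, Wiley.
\item Kikuchi, T. and L. Pham (2025): ``Trade Networks and the Rise of a Dominant Currency,'' arXiv:2505.22080.
\item Krugman, P. (1980): ``Vehicle Currencies and the Structure of International Exchange,'' \emph{Journal of Money, Credit and Banking}, 12.
\item Lee, C. H. and A. Lucas (2014): ``A Simple Model for Multiple-Choice Collective Decision Making,'' arXiv:1407.8350.
\item Leshno, M., V. Y. Lin, A. Pinkus, and S. Schocken (1993): ``Multilayer Feedforward Networks with a Nonpolynomial Activation Function Can Approximate Any Function,'' \emph{Neural Networks}, 6.
\item Luo, Z.-Q. and P. Tseng (1993): ``Error Bounds and Convergence Analysis of Feasible Descent Methods: A General Approach,'' \emph{Annals of Operations Research}, 46.
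\item Mantel, R. (1974): ``On the Characterization of Aggregate Excess Demand,'' \emph{Journal of Economic Theory}, 7.
\item Matsuyama, K., N. Kiyotaki, and A. Matsui (1993): ``Toward a Theory of International Currency,'' \emph{Review of Economic Studies}, 60.
\item Monderer, D. and L. S. Shapley (1996): ``Potential Games,'' \emph{Games and Economic Behavior}, 14.
\item Parise, F. and A. Ozdaglar (2019): ``A Variational Inequality Framework for Network Games: Existence, Uniqueness, Convergence and Sensitivity Analysis,'' \emph{Games and Economic Behavior}, 114.
\item Smale, S. (1976): ``On the Differential Equations of Species in Competition,'' \emph{Journal of Mathematical Biology}, 3.
\item Sonnenschein, H. (1973): ``Do Walras' Identity and Continuity Characterize the Class of Community Excess Demand Functions?'' \emph{Journal of Economic Theory}, 6.
\item Wilson, R. (1968): ``The Theory of Syndicates,'' \emph{Econometrica}, 36.
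\end{list}

\end{document}
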